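# Approximating ℓ-hop bounded disjoint (s,t)-paths within O(ℓ^{1−δ}) for fixed ℓ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with source s and sink t, the problems MEDP(ℓ) and MNDP(ℓ) ask for as many edge- or node-disjoint (s,t)-paths with at most ℓ edges as possible. We study how their approximability depends on the fixed hop bound ℓ. The greedy algorithm has a ratio linear in ℓ. The integrality gap of the flow relaxation and the approximation threshold of ℓ-set packing are also linear. We beat these barriers by a power of ℓ: for fixed ℓ, both problems have a randomized polynomial time O(ℓ^{1−δ})-approximation algorithm, where δ = 1/20000, in directed and undirected graphs. We also show that, unless P = NP, no deterministic polynomial time algorithm has a ratio independent of ℓ. For an absolute constant ε > 0 and every sufficiently large fixed ℓ, both problems are NP-hard to approximate within (log ℓ)^ε, even in simple undirected graphs.

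**Keywords:** Disjoint paths; hop constraints; approximation algorithms; hardness of approximation

## 1 Introduction

A connection in a communication network survives failures if it is carried by several disjoint routes, and it has small delay if each route has few hops. The number of disjoint short routes between two nodes is therefore a basic measure of the service that a network can offer them.

Let G = (V,E) be a graph with source s and sink t. We call a path *ℓ-bounded* if it has at most ℓ edges. Following Bley and Neto [7], we write MEDP(ℓ) and MNDP(ℓ) for the problems of finding a largest set of ℓ-bounded (s,t)-paths that are edge-disjoint or internally node-disjoint, respectively. Unless stated otherwise, ℓ is a constant.

The boundary of tractability is known from the work of Itai, Perl and Shiloach [14], Bley [6], and Bley and Neto [7]. MNDP(ℓ) is polynomially solvable for ℓ ≤ 4 and MEDP(ℓ) for ℓ ≤ 3. All remaining cases are APX-complete. This classification leaves open how the best approximation ratio grows with ℓ.

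The published guarantees that we know of are all linear in ℓ. A maximal set of disjoint paths is an ℓ-approximation, and Bley and Neto obtain ratio 2 for MEDP(4). The Menger-type theorem of Lovász, Neumann-Lara and Plummer [16] yields a ratio of about ℓ/2. Treating paths as sets gives about ℓ/3 by local search [8], and about ℓ/4 by a recent set packing algorithm [3].

Two barriers stand in the way of a sublinear ratio. First, the gap between fractional and integral ℓ-bounded flows can be linear in ℓ [4,17]. Second, ℓ-set packing cannot be approximated within o(ℓ) unless NP ⊆ BPP [15]. If ℓ is part of the input, the directed edge-disjoint problem is even hard to approximate within |E|^{1/2−ε} [11]; see also [12]. That reduction needs a growing length bound and does not apply to constant ℓ.

**Table 1.** Known and new (bold) bounds for MEDP(ℓ) and MNDP(ℓ), for large fixed ℓ.

| | Known | New |
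|---|---|---|
| Approximation ratio | O(ℓ) | **O(ℓ^{1−δ}), randomized** |
| NP-hard ratio | a constant above 1 | **(log ℓ)^ε** |

We improve both bounds. In Section 2 we give a randomized O(ℓ^{1−δ})-approximation algorithm that runs in polynomial time for fixed ℓ. It uses a feature that set systems lack: two paths that meet can be recombined. In Section 3 we prove NP-hardness within (log ℓ)^ε for all sufficiently large fixed ℓ. Table 1 compares these results with the known ones.

Several ingredients come from earlier work. Like the algorithm of [7], ours uses minimum cost flows and an independent set in a conflict graph. We round a configuration LP, as in [5]. Our comparison of a planted and an unplanted distribution follows the planting method of [1], in the Bayesian form used in [18]. The reduction uses amplification by expander walks [2], and it encodes choices by paths that block other paths, as in [9].

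## 2 Approximating Disjoint ℓ-Bounded Paths

It suffices to treat node-disjoint paths in digraphs. In the node-disjoint problem, an undirected edge can be replaced by two opposite arcs. For the edge-disjoint problem, pass to the line graph or line digraph, join a new source and sink to the edges at s and t, and increase ℓ by one. We delete arcs entering s or leaving t. An arc st can be removed and added to the solution afterwards.

By subdividing the arcs leaving s, we may assume that

$$\ell=g^{20000}$$

for an integer g that exceeds a sufficiently large absolute constant. This increases ℓ by at most a constant factor. Put

$$S=g^7,\qquad M=\ell/S .$$

Let k\* ≥ 1 be the optimum value. Our goal is to find Ω(gk\*/ℓ) paths in expectation. All constants in the O- and Ω-notation are absolute.

> **PLANTFLOW**
>
> 1. Compute a set 𝓡 of disjoint ℓ-bounded paths, the *spines*, and node prices, by a minimum cost flow.
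> 2. Round a configuration LP to a family 𝒫 of ℓ-bounded paths with small congestion.
> 3. Divide 𝒫 into *pieces* along the spines. Activate some pieces at random, and connect each active piece to t by a path, its *obstacle*.
> 4. Plant random walks, discard every piece whose obstacle meets a planted walk, and thin out the remaining pieces.
> 5. Route paths through the surviving pieces by minimum cost flows. Return the largest solution found in Step 1 or Step 5.

The idea is as follows. If there are few spines, then they contain stretches that save many hops. A path through such a stretch has enough slack to be handled by an ordinary minimum cost flow. What remains is to keep the flow from s to these stretches apart from the flow from the stretches to t. We fix the second flow at random, and Step 4 ensures that the first can get around it.

**Step 1.** Maximize ∑(ℓ+1−|P|)x_P over all fractional packings x of (s,t)-paths with unit capacities on the inner nodes. This is a minimum cost flow problem, so we can compute integral optimal primal and dual solutions. Let 𝓡 be the set of ℓ-bounded paths in the primal solution. It is nonempty.

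The dual solution consists of integers y_v ≥ 0, where we set y_s = y_t = 0. Every (s,t)-path P satisfies |P| + y(P) ≥ ℓ+1. By complementary slackness, equality holds for the spines, and y vanishes outside the spines.

Give each arc uv the weight 1+y_v. Let π(v) be the minimum of ℓ+1 and the weighted distance from s to v. Define the *cost* of uv as

$$c(uv)=\pi(u)+1+y_v-\pi(v)\ \ge 0 .$$

For a walk W, let y(W) be the sum of y over all its nodes except the first, counted with multiplicity. Every walk W from u to v satisfies

$$|W|+y(W)=\pi(v)-\pi(u)+c(W). \tag{1}$$

As π(s) = 0 and π(t) = ℓ+1, an (s,t)-path P is ℓ-bounded if and only if c(P) < y(P). The spines have cost zero, so π increases by at least one on each of their arcs.

If |𝓡| ≥ gk\*/ℓ, we are done. For the analysis we therefore assume |𝓡| < gk\*/ℓ.

Call an ℓ-bounded (s,t)-path *light* if the sum of 1+y_v over those of its inner nodes that lie on spines is at most 2g. For a spine this sum equals ℓ. The total over all spines is thus less than gk\*, so at least k\*/2 paths of an optimal solution are light.

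A light path has cost less than 2g and contains at most 2g inner nodes of spines. It also contains a node with positive price. We call the first such node its *anchor*.

**Step 2.** A *bundle* of a spine R is a set of disjoint light paths whose anchors lie on R. It has at most ℓ paths. Introduce a variable x_{R,𝓑} ≥ 0 for each spine R and each of its bundles 𝓑. We maximize ∑|𝓑|x_{R,𝓑} subject to two kinds of constraints:

- The variables of each spine sum to at most one.
- For each v ≠ s,t, the variables of the bundles that use v sum to at most one.

This LP has |V|^{O(ℓ²)} variables and value at least k\*/2. Independently for each spine, choose at most one bundle, with the probabilities given by an optimal solution. Delete every chosen path that has an inner node lying on more than g chosen paths. Let 𝒫 be the remaining family and put N = |𝒫|.

**Lemma 1.** *Every inner node lies on at most g paths of 𝒫, paths of 𝒫 anchored on the same spine are disjoint, and E[N] ≥ k\*/4.*

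*Proof.* Only the last claim needs an argument. Fix a chosen path and one of its inner nodes. The number of other bundles using this node is a sum of independent indicators with mean at most one. It is at least g with probability at most 1/g!. The path is therefore deleted with probability at most ℓ/g! ≤ 1/2. ∎

The outcomes with N ≥ k\*/8 contribute at least k\*/8 to E[N]. We fix such an outcome and show that the remaining steps find Ω(gN/ℓ) paths in expectation.

**Step 3.** Two paths of 𝒫 belong to the same *cluster* if their anchors lie on the same spine and have the same value of ⌈π/M⌉. The number of clusters is at most S|𝓡| ≤ 8gN/M.

The anchor divides a path of 𝒫 into its *head*, which starts at s, and its *tail*, which ends at t. The *body* is the head without s and without its last 2M nodes.

We need a way to move backwards from one body to another along a tail. It has two integer parameters, a width w and a range J. Put Λ = w²/ℓ.

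Cut every body into *blocks* of w consecutive nodes, starting on the side of the anchor. Only the block next to s may be shorter. Cut every tail, without t, into at most ℓ/w *segments* of at most w nodes. A block is *rich* if it meets at least Λ tails, and *poor* otherwise. The poor blocks of one body together meet at most w tails.

For each rich block, select Λ tails that meet it and one common node with each of them. We call these Λ triples (block, tail, node) the *crossings* of the block. Order the crossings on each segment in the direction of the tail, breaking ties arbitrarily.

A *switch* in a rich block b chooses one of the crossings of b and a number j ∈ {1,…,J}, uniformly and independently. It then moves backwards along the tail to the crossing that lies j places earlier on the same segment, and *arrives* in the block of that crossing. If there is no such crossing, the switch *fails*. We have

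$$\Pr[b\to b']\le \frac1J,\qquad \sum_b\Pr[b\to b']\le 1,\qquad \sum_b\Pr[\text{the switch in } b \text{ fails}]\le \frac{N\ell J}{w\Lambda}. \tag{2}$$

The first bound holds because different crossings on one tail belong to different blocks. For the second, each of the Λ crossings of b′ can be reached from at most J crossings, each time with probability 1/(ΛJ). For the third, only the first J crossings of a segment can lead to failure.

We use two kinds of blocks and switches. The *coarse* ones have width M and range J₀ = ℓ/(gS³).

For each path of 𝒫 that has a rich coarse block, consider the switch in the one nearest to its anchor. For a cluster C and a coarse block b, let u_C(b) be the sum, over the paths of C, of the probability that this switch arrives in b. Then ∑_{C,b} u_C(b) ≤ N.

Consider the ten values m = M/(g²S^{6i}), i = 0,…,9, and for each of them put τ = m/(g³Sℓ). A pair (C,b) is

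- *low* if u_C(b) ≤ τ,
- *high* if u_C(b) > S⁶τ, and
- *critical* otherwise.

The ten critical intervals are disjoint. We can therefore fix m such that

$$\sum_{(C,b)\text{ critical}}u_C(b)\le N/10. \tag{3}$$

Put U = ℓ/m. Then g²S ≤ U ≤ g^{387}, and hence U^{50} ≤ ℓ. The *fine* blocks and switches have width m and range J₁ = ℓ/U⁶. The last bound in (2) equals N/g for coarse switches and N/U³ for fine switches.

Now sort each cluster along its spine and divide it into *pieces* of 5m consecutive paths. Fewer than 5m paths per cluster are left over, and hence at most 40N/g in total. Consider a piece a with anchors v₁,…,v_{5m}.

- Its *entries* are its first m paths, and its *exits* are its last m paths.
- Its *section* is the part of the spine from v₁ to v_{5m}. Different pieces have disjoint sections.
- Its *core* is the part of the spine from v_{2m} to v_{3m}. The price y of the core is at least m.

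Each piece chooses one exit uniformly at random. Its *obstacle* O_a follows the spine from v_{2m} to the anchor of this exit, and then follows the tail of the exit to t. By (1), all nodes on this tail have potential at least π(v_{4m}) − 2g > π(v_{3m}). Thus the tail avoids the core, and

$$\pi(x)\ge\pi(v_{2m})\quad\text{for all } x\in O_a. \tag{4}$$

Finally, *activate* each cluster with probability q = m/M. All these choices are independent. Let A be the set of pieces in active clusters, and put

$$n=N/M=SN/\ell .$$

Then E|A| ≤ n/5. For a walk W, let K(W) be the set of pieces a ∈ A whose obstacle meets W.

**Routes.** For each P ∈ 𝒫 we define a random walk from s to the anchor of P, called its *route*. It is built backwards from the anchor, in *legs*, and it does not depend on the activation or on the chosen exits.

- Leg 0 follows P backwards to the nearest rich coarse block and performs a coarse switch there. It then follows the arrival block b₀ backwards to its end.
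- Leg i ≥ 1 continues backwards along the current head to the *second* rich fine block that lies entirely before b_{i−1}. It performs a fine switch there and follows the arrival block b_i backwards to its end.

If the required rich block does not exist, the leg follows the head to s, and the route is *complete*. If a switch fails, the route fails.

The *start* of leg i is P if i = 0, and b_{i−1} otherwise. Legs and routes record their starts and their random choices. Given its start, a leg is independent of the earlier legs. We write p(b,b′) for the probability that a leg with start b arrives in b′. By (2), p(b,b′) ≤ 1/J₁.

**Lemma 2.**

*(a) A route has at most 3U legs, cost at most m/8, and at most 2ℓ nodes. Each leg contains at most 6g inner nodes of spines. Leg 0 meets at most 6gM tails, and each later leg meets at most 6gm tails.*

*(b) For all i and b, the sum over P ∈ 𝒫 of Pr[b_i = b] is at most S. The expected number of failing routes is O(N/g).*

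*(c) Fix i and a node v ≠ s. The sum of Pr[σ | start of σ] over all possible i-th legs σ that contain v is at most 3U².*

*(d) Let W be a route of an entry of a piece a in a cluster C. Then W avoids O_a and meets at most 2g obstacles of pieces in C.*

*Proof.* (a) A leg consists of at most three subpaths of light paths. It therefore has cost at most 6g and contains at most 6g inner nodes of spines. A leg with a fine switch passes through a full fine block, so it has at least m arcs. If a partial route has j such legs, then (1) gives jm ≤ ℓ+1+6g(j+2), and so j ≤ 2U. Hence there are at most 3U legs, the cost is at most 18gU ≤ m/8, and (1) bounds the number of nodes.

Apart from poor blocks and s, leg 0 uses only the last 2M nodes of the head, two coarse blocks, and one segment. A later leg uses, apart from poor blocks and s, only the fine block in which it begins, two further rich blocks, one segment, and the arrival block. In both cases the leg meets at most 5gw + w tails, where w is the relevant width.

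(b) For i = 0 the sum is at most one by (2). A given fine block is the place of the next switch for at most S coarse starts and for at most one fine start. By (2) and induction, for each i ≥ 1 the expected number of routes that switch in a given block in leg i is at most S, and so is the expected number that arrive in it. The expected number of failures is therefore at most N/g + 3U·S·N/U³ = O(N/g).

(c) There are three ways in which σ can contain v.

- The node v lies on the head on which σ begins. There are at most g such heads, each with at most U starts. These legs contribute at most gU.
- The node v lies on the segment used by σ. There are at most g such segments, each with at most gw crossings. A crossing is chosen with probability 1/Λ from at most S starts. These legs contribute at most g²Sw/Λ ≤ g²SU.
- The node v lies in the arrival block. By (2), these legs contribute at most gS.

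Since g²S ≤ U, the total is at most 3U².

(d) Let P be the entry and v its anchor. By (1) and (a), every node of W has potential at most π(v) + m/8. This is less than π(v_{2m}), so W avoids O_a by (4).

A node that occurs at least 2M arcs before the end of W has potential at most π(v) − 2M + m/8. By (4), all nodes of obstacles of C have potential greater than π(v) − M. Hence W can meet these obstacles only on P. By Lemma 1, P shares no inner node with the exits of C. Moreover, P meets at most 2g sections. ∎

If W is a route, or an initial sequence of legs, of an entry of an active piece, define its *measure* μ(W) as its probability divided by m. The routes of one active piece have total measure one.

A complete route W of an entry of an active piece in a cluster C is *good* if

- the pair (C,b₀) is not critical, provided b₀ exists,
- |K(σ)| ≤ g² for each leg σ of W, and
- |K(W)| ≤ g²S.

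**Lemma 3.** *The expected total measure of the good routes is at least n/11.*

*Proof.* There are at least N/5 − 8N/g entries. By (3) and Lemma 2(b), the probabilities of their complete routes that satisfy the first condition sum to at least (1/10 − O(1/g))N. Fix such a route W, and condition on its cluster C being active.

By Lemma 2(d), C contributes at most 2g pieces to K(W). A tail from another cluster is the chosen tail of an active piece with probability at most q/m = 1/M. A section from another cluster is active with probability q = S/U. By Lemma 2(a), leg 0 therefore meets O(g) obstacles of active pieces in expectation, and

$$E|K(W)|\le 2g+2g\ell/M+18gU\cdot S/U=O(gS).$$

By Markov's inequality, the conditions on leg 0 and on K(W) fail with probability O(1/g).

A later leg meets at most 6g sections. The number of pieces whose chosen tail it meets is a sum of independent indicators with mean at most 6g. By the Chernoff bound, this number exceeds g²/2 with probability at most 2^{−g²/2}. There are at most 3g^{387} legs, so W is good with conditional probability 1 − O(1/g).

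The expected measure of the good routes is thus at least (q/m)(1/10 − O(1/g))N ≥ n/11. ∎

**Step 4.** Cut a good route after any leg that ends in an arrival block b. We call the legs up to this point an *opening*, and the remaining legs an *ending from b*. Let Pr_b[z] be the probability of an ending z, given its start b.

We *plant* each opening and each ending z of a good route independently, with probability

$$\lambda(z)=\begin{cases}\mu(z)/U^3&\text{if } z \text{ is an opening},\\ \lambda_b\Pr_b[z]&\text{if } z \text{ is an ending from } b,\end{cases}$$

where

$$\lambda_b=\begin{cases}1/(U^2\ell)&\text{if } b \text{ is fine},\\ 1/J_0&\text{if } b \text{ is coarse and }(C,b)\text{ is high for some active } C,\\ \tau/m&\text{otherwise.}\end{cases}$$

A piece is *killed* if it belongs to K(z) for some planted z. Independently, each active piece is *kept* with probability g^{−2}. Let B be the set of active pieces that are kept and not killed.

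**Lemma 4.** *The expected number of killed pieces is O(n/g).*

*Proof.* We bound the expected number of planted objects of each kind.

- Openings contribute at most 3U·E|A|/U³.
- Endings from fine blocks contribute at most NU/(U²ℓ) = n/(US).
- Endings with λ_b = τ/m contribute at most NSτ/m = n/(g³S).
- There are at most N/(S⁶τ) high pairs, and the cluster of each is active with probability q. The remaining endings therefore contribute at most qN/(S⁶τJ₀) = n/(g³S).

The sum is O(n/(g³S)). Each planted object is part of a good route, so it kills at most g²S pieces. ∎

We now show that many pieces of B can be reached by a fractional flow that avoids all obstacles of B. The algorithm does not compute this flow.

Fix the outcome of Step 3, so that probabilities refer to Step 4 only. Every subset X of A occurs as B with positive probability. For a good route W, define

$$\varphi_W(X)=\frac{\Pr[B\setminus K(W)=X]}{\Pr[B=X]},\qquad f(W)=\mu(W)\,\varphi_W(B).$$

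Thus φ_W is the likelihood ratio for additionally planting all of W. If f(W) > 0, then B ∩ K(W) = ∅, so W avoids the obstacles of B. If W belongs to the piece a, then a ∉ K(W) by Lemma 2(d), and hence

$$E\big[f(W)\,\mathbf 1_{a\in B}\big]=\mu(W)\Pr[a\in B]. \tag{5}$$

It remains to bound the congestion of f. Let F_a be the sum of f(W) over the good routes of the piece a. Let L_v be the sum of f(W) over the good routes that contain the node v.

The next lemma is the main point of the analysis. Planting a route through v has nearly the same effect on B as planting an opening and an ending separately. Step 4 does the latter often enough that B reveals little about v.

**Lemma 5.** *For all a ∈ A and v ≠ s we have E[F_a³] = O(1) and E[L_v³] = O(U^{48}/ℓ³).*

*Proof.* Put Z_z = 1/λ(z) if z is planted, and Z_z = 0 otherwise. We also allow an empty opening or ending ∅, with λ(∅) = Z_∅ = 1.

Suppose that a good route W consists of an opening z₁, at most three further legs, and an ending z₂. We claim that

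$$\varphi_W(B)\le 64\,E[Z_{z_1}Z_{z_2}\mid B]. \tag{6}$$

Let H be the union of the sets K(σ) over the middle legs σ, so that |H| ≤ 3g². Put B₁ = B ∖ (K(z₁) ∪ K(z₂)). The event B₁ ∖ H = X does not depend on which pieces of H are kept. With probability (1−g^{−2})^{|H|} ≥ 1/64, none of them is kept, and then B₁ ∖ H = B₁. Therefore

$$\Pr[B\setminus K(W)=X]\le 64\Pr[B_1=X]=64\Pr[B=X\mid z_1,z_2\text{ are planted}].$$

Bayes' rule now gives (6).

Next, let ν be a nonnegative weighting of the openings, or of the endings, with total weight at most one. Suppose that ν(z) ≤ Dλ(z) for all z, where D ≥ 1. The variables ν(z)Z_z are independent, lie in [0,D], and have total mean at most one. Expanding the cube gives

$$E\Big[\Big(\sum_z\nu(z)Z_z\Big)^3\Big]\le D^2+3D+1\le 5D^2. \tag{7}$$

*The bound on F_a.* Let C be the cluster of a. Split each good route of a into leg 0 and an ending z, which may be empty. Let ν(z) be the measure of the good routes of a with this ending. If z starts at b, then

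$$\nu(z)\le\min\{1/J_0,\ u_C(b)/m\}\Pr_b[z].$$

If ν(z) > 0, then (C,b) is low or high, and in both cases the minimum is at most λ_b. So ν ≤ λ. By (6), F_a ≤ 64 E[∑ν(z)Z_z | B]. Jensen's inequality and (7) with D = 1 give E[F_a³] = O(1).

*The bound on L_v.* Fix i and a possible i-th leg σ that contains v. Put α(σ) = (S/m) Pr[σ | start of σ].

For a good route with i-th leg σ, let z₁ consist of the legs 0,…,i−2, and let z₂ consist of the legs from i+2 on. Either part may be empty. Define two weightings as follows.

- If i ≤ 1, put ν₁(∅) = 1. Otherwise put ν₁(z₁) = (m/S) μ(z₁) p(b_{i−2},b_{i−1}).
- Let ν₂(z₂) be the conditional probability, given σ, that the legs from i+2 on form z₂. For nonempty z₂ this equals p(b_i,b_{i+1}) Pr_{b_{i+1}}[z₂].

Both weightings have total weight at most one. For ν₁ this follows from Lemma 2(b). By the Markov property, together with Lemma 2(b) when i = 1, the good routes with given σ, z₁ and z₂ have measure at most α(σ)ν₁(z₁)ν₂(z₂).

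The block b_{i+1} is fine. For nonempty z₁ and z₂ we therefore have

$$\frac{\nu_1(z_1)}{\lambda(z_1)}\le\frac{mU^3}{SJ_1}\le U^8,\qquad \frac{\nu_2(z_2)}{\lambda(z_2)}\le\frac{U^2\ell}{J_1}=U^8 .$$

By (6), the good routes with i-th leg σ contribute at most

$$64\,\alpha(\sigma)\,E\Big[\Big(\sum_{z_1}\nu_1(z_1)Z_{z_1}\Big)\Big(\sum_{z_2}\nu_2(z_2)Z_{z_2}\Big)\ \Big|\ B\Big]$$

to L_v. The two sums are independent. By Jensen's inequality and (7) with D = U⁸, this expression has L³-norm O(α(σ)U^{11}).

By Lemma 2(c), the values α(σ) for a fixed i sum to at most 3SU²/m ≤ U⁴/ℓ. There are at most 3U values of i. The triangle inequality gives ‖L_v‖₃ = O(U^{16}/ℓ). ∎

Call a good route W of a piece a *usable* if f(W) > 0, a ∈ B, F_a ≤ g², and L_v ≤ 1 for all its nodes v ≠ s. Let Φ be the sum of f(W) over the usable routes.

**Lemma 6.** *Over the random choices of Steps 3 and 4, E[Φ] = Ω(n/g²).*

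*Proof.* The good routes of each piece have measure at most one. By (5) and Lemmas 3 and 4, the expected f-weight of the good routes whose piece lies in B is at least g^{−2}(n/11 − O(n/g)).

The pieces with F_a > g² carry weight at most ∑F_a³/g⁴. By Lemma 5, this has expectation O(n/g⁴).

The routes through nodes with L_v > 1 carry weight at most ∑L_v³. At most Nℓ nodes lie on routes, so this has expectation O(NU^{48}/ℓ²) = O(N/ℓ) = O(n/g⁷). ∎

**Step 5.** Two pieces of B *conflict* if the chosen tail of one meets the section of the other. A tail meets at most 2g sections, so every subgraph of the conflict graph has average degree at most 4g. We color this graph greedily with 4g+1 colors.

For each nonempty color class B′, divide the nodes of G into three parts:

- the cores of the pieces in B′,
- the set V₂ of all other nodes on obstacles of B′, which includes t, and
- the set V₁ of all remaining nodes, which includes s.

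Let G(B′) consist of the arcs inside V₁, the arcs inside V₂, the arcs of the cores, the arcs from V₁ to the first node of a core, and the arcs from the last node of a core to V₂.

For every feasible j, compute j node-disjoint (s,t)-paths of minimum total cost c in G(B′), and retain the ℓ-bounded ones. The algorithm returns the largest of these sets, or 𝓡 if that is larger.

**Theorem 7.** *Let δ = 1/20000. For every fixed ℓ, PLANTFLOW is a randomized polynomial time algorithm for MNDP(ℓ) and MEDP(ℓ), in directed and undirected graphs. It always returns a feasible solution, and the expected size of this solution is Ω(k\*/ℓ^{1−δ}).*

*Proof.* Feasibility is clear. The LP of Step 2 has |V|^{O(ℓ²)} variables, and there are at most Nℓ^{O(U)} routes, openings and endings. All steps therefore take polynomial time for fixed ℓ.

Choose the color class B′ whose usable routes have the largest total weight. This weight is at least Φ/(4g+1). Extend each of these routes from its anchor along the section of its piece a to the core, and then along O_a to t.

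The extended walk lies in G(B′). The route itself avoids all obstacles of B, so it lies in V₁. The part of the section before the core avoids O_a by (4). It avoids the other obstacles of B′ because B′ contains no conflicts. The part of O_a after the core avoids its own core, as shown in Step 3, and it avoids the other cores because B′ contains no conflicts.

Each extended walk has cost at most m/8 + 2g ≤ m/4. Shorten it to a path and send f(W) units of flow along it. An inner node receives at most one unit from the routes themselves. It lies on at most one section and at most g chosen tails, each of which carries at most g² units. Its total load is thus at most 2g³.

After scaling, we obtain a flow in G(B′) that respects unit node capacities, has cost at most m/4 per unit, and has value

$$\psi\ge\frac{\Phi}{2g^3(4g+1)} .$$

By the integrality of minimum cost flows, Step 5 finds ⌊ψ⌋ disjoint paths of average cost at most m/4. At least half of them have cost at most m/2. Every (s,t)-path in G(B′) passes through a whole core, so its price is at least m. By (1), the paths of cost at most m/2 are therefore ℓ-bounded.

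Since 𝓡 is nonempty, the output has size at least max{1, ⌊ψ⌋/2} ≥ ψ/4. By Lemma 6, its expectation is Ω(n/g⁶) = Ω(gN/ℓ). Averaging over Step 2 gives Ω(gk\*/ℓ) = Ω(k\*/ℓ^{1−δ}). ∎

The output never exceeds k\*. Hence O(ℓ) independent runs achieve the same ratio, up to a constant factor, with probability at least 2/3.

## 3 Hardness of Disjoint ℓ-Bounded Paths

We reduce from the following selection problem. An instance consists of I disjoint *groups* of *options* and a symmetric *conflict* relation on the options.

**Lemma 8.** *For every fixed integer γ ≥ 2 there is Δ = γ^{O(1)} such that the following holds. Among instances in which every group has at most Δ options and every option has fewer than Δ conflicts, it is NP-hard to distinguish these two cases.*

*(Yes) One can choose an option from each group such that no two chosen options conflict.*

*(No) Whenever X and Y are sets of options with no conflict between X and Y, one of the two sets meets at most I/γ groups.*

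*Proof.* We use two known results. First, there is η > 0 such that, for 3-CNF formulas in which each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which at most a (1−η)-fraction of the clauses can be satisfied [10]. Second, consider a regular graph whose nontrivial normalized eigenvalues have absolute value at most ρ. The fraction of its k-step walks that stay in a given node set of density β is at most (β+ρ)^k [2,13].

Construct such a graph on the clauses, with ρ ≤ η/4 and constant degree d. Choose k = O(log γ) such that (1−η/4)^k ≤ 1/γ. The groups are the k-step walks. The options of a walk are the assignments to the variables of its clauses that satisfy all these clauses. Two options conflict if they disagree on a variable.

A group has at most 7^{k+1} options and involves at most 3(k+1) variables. A variable occurs in at most 5(k+1)d^k groups. This gives Δ = γ^{O(1)}. A satisfying assignment yields the Yes case.

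Now suppose that X and Y have no conflict between them and that each meets more than I/γ groups. By the choice of k, the walks of X cover more than a (1−η/2)-fraction of the clauses, and so do the walks of Y. Hence more than a (1−η)-fraction of the clauses is covered by both.

Each variable of such a clause is assigned by an option in X and by an option in Y. All options in X ∪ Y that assign it must therefore agree. These common values satisfy more than a (1−η)-fraction of the clauses. So formulas of the second kind yield the No case. ∎

**Theorem 9.** *There is an absolute constant ε > 0 such that, for every sufficiently large fixed ℓ, it is NP-hard to approximate MNDP(ℓ) and MEDP(ℓ) within a factor of (log ℓ)^ε. This holds in simple undirected graphs and in acyclic digraphs.*

*Proof.* Take an instance from Lemma 8, and put D = Δ² and w = γΔ². Greedily assign colors χ(x) ∈ {1,…,D} to the options such that two options that conflict with a common option receive different colors.

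We first construct a digraph with w *stages*. Each stage has its own copy of the following nodes and paths.

- For each group, there are w *row entries*, numbered 1,…,w, and one *column entry*.
- For each ordered pair (x,y) of conflicting options and each r ∈ {1,…,w}, there is a node (x,y,r).
- For each option y and each r, a *row* leads from the r-th row entry of the group of y through the nodes (x,y,r), in increasing order of χ(x), to a private *row end*.
- For each option x, a *column* leads from the column entry of the group of x to a private node. It then passes through the nodes (x,y,r), in lexicographic order of (χ(y),r), and ends at t.

We join s to all entries of stage 1. For j < w, we join each row end of stage j to all entries of stage j+1. Finally, we split each node other than s and t into an arc in the usual way, so that directed (s,t)-paths are node-disjoint if and only if they are arc-disjoint.

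The quantity χ(x) + wχ(y) + r increases along rows and along columns. The digraph is therefore acyclic, and its paths have γ^{O(1)} arcs. Let h(v) be the largest number of arcs on a path ending at v. Put

$$\Gamma=D+1,\qquad \Xi=D\,\Gamma^w,\qquad L=\Xi\,(h(t)+2).$$

Give each arc uv the length L(h(v) − h(u)). Then, for the column of x in stage j, shorten its first arc by χ(x)Γ^j and lengthen its last arc by the same amount. Replace each arc by a path with as many edges as its length. The hop bound is

$$\ell_0=L\,h(t)\le 2^{\gamma^{O(1)}}.$$

For fixed γ, the construction takes polynomial time.

Forgetting the directions creates no new ℓ₀-bounded paths. If an (s,t)-path traverses an arc backwards, then the absolute changes of h along it sum to at least h(t)+2. Its length is then at least (L−Ξ)(h(t)+2) > ℓ₀. It thus suffices to consider directed paths. Such a path is ℓ₀-bounded if and only if its total shortening is at least its total lengthening.

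We claim that an ℓ₀-bounded path that reaches t on the column of x in stage j contains this whole column. The path uses one entry in each of the stages 1,…,j. Its shortening before stage j is therefore at most

$$D(\Gamma+\dots+\Gamma^{j-1})<\Gamma^j .$$

Its last arc is lengthened by χ(x)Γ^j. So it must enter stage j on the column of an option x′ with χ(x′) ≥ χ(x). Every move along a row from one column to another strictly increases the color. Hence the path makes no such move, and x′ = x. This proves the claim.

*The Yes case.* Use only the rows and columns of the chosen options. These are pairwise internally disjoint. Start wI paths at s. In each stage, let I of the remaining paths leave through the columns, and send the others along rows. This gives wI disjoint paths of length exactly ℓ₀.

*The No case.* Consider any set of disjoint ℓ₀-bounded paths. By the claim, the paths that leave for t in one stage use different column entries, so there are at most I of them. If at most I/γ paths leave in every stage, then there are at most wI/γ paths in total.

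Otherwise, let j be the first stage in which more than I/γ paths leave. Let X be the set of options of their columns, and let Y be the set of options that have no conflict with X. Since X meets more than I/γ groups, Y meets at most I/γ groups.

We count the paths that continue beyond stage j. In stage j there are at most IΔ² = wI/γ column arcs that enter a node of the form (x,y,1). At most this many paths use one of these arcs.

Every other continuing path begins stage j at a row entry and stays on the rows of a single option y, although it may change from one of these rows to another. It thus passes through the column of every option that conflicts with y. The columns of X are fully occupied, so y ∈ Y. The groups that meet Y have at most wI/γ row entries, which bounds the number of these paths.

At most wI/γ paths leave before stage j, and at most I leave in stage j. The total is therefore at most 3wI/γ + I ≤ 4wI/γ.

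The optimum values in the two cases thus differ by a factor of at least γ/4. By lengthening the arcs at s, we obtain the same gap for every hop bound ℓ ≥ ℓ₀. Since ℓ₀ ≤ 2^{γ^κ} for an absolute constant κ, we may take γ = ⌊(log₂ ℓ)^{1/κ}⌋. The theorem follows with ε = 1/(2κ). ∎

**Corollary 10.** *If the hop bound is part of the input, it is NP-hard to approximate the maximum number of edge- or node-disjoint hop-bounded (s,t)-paths in a simple undirected graph within any constant factor.*

## 4 Conclusion

For fixed ℓ, the problems MEDP(ℓ) and MNDP(ℓ) have a randomized O(ℓ^{1−δ})-approximation algorithm. Unless NP ⊆ BPP, they are thus easier to approximate than ℓ-set packing by a power of ℓ. For large fixed ℓ they are NP-hard to approximate within (log ℓ)^ε, so their approximation thresholds are unbounded unless P = NP.

We have not optimized δ, and the algorithm is of asymptotic interest only. A wide gap remains between the two bounds. The main open question is whether a ratio of ℓ^{o(1)}, or even one polylogarithmic in ℓ, can be achieved for fixed ℓ. It would also be interesting to derandomize the algorithm.
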